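# Heterogeneous Multi-player Multi-armed Bandits: The Gap Closes Only for Additive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic multi-player multi-armed bandits (MP-MAB), players who sense collisions can nearly match a centralized learner when the system reward is the sum of their outcomes. We determine the system rewards for which this remains true when utilities may be dependent. Fix a monotone Lipschitz reward, and let $d$ be the smallest integer such that it is a sum of terms involving at most $d$ players each. With $K$ arms and horizon $T\ge K^{d+1}$, the centralized minimax regret is $\Theta(\sqrt{K^dT})$. The decentralized minimax regret has the same order if $d=1$. For every $d\ge2$, it is $\Theta((K^dT^2/\log T)^{1/3})$. We also find the optimal gap-dependent regret, show that $\sqrt T$ regret for a non-additive reward requires $\Omega(T)$ bits of free communication, and prove that the separation disappears when players are independent. The lower bounds rest on an information inequality for parties who privately and adaptively choose what to sample. The matching algorithm, PULSE, encodes samples in the timing of collisions.

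## 1 Introduction

MP-MAB models radios that share channels without a controller. Players who pull the same arm collide and receive nothing. Since Boursier and Perchet (2019) showed how deliberate collisions can carry bits, the main lesson of the area has been that decentralization is almost free. Shi et al. (2021) established this for heterogeneous players and the sum reward with their algorithm BEACON. They also introduced nonlinear system rewards, such as the minimum of the outcomes. Two issues remained.

- Their model allows correlated utilities, but their nonlinear analysis assumes that the expected reward is a function of the individual means (their Assumption 1). This can fail under correlation. The minimum of two fair bits has mean $1/2$ if they always agree and $0$ if they always differ.
- BEACON is cheap because it shares only a few bits about each local mean. Dependence between players is invisible to each of them, so it is unclear whether any short summary can replace their samples.

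This paper determines when decentralization is free and what it costs otherwise.

- **A complete classification.** For every monotone Lipschitz reward, we find the minimax regret in $K$ and $T$ up to a constant depending only on the reward. It has the centralized order if and only if the reward is additive. To our knowledge, this is the first polynomial separation in stochastic, synchronous, cooperative MP-MAB with collision sensing.
- **The gap-dependent price.** With a known gap $\Delta$, a non-additive reward adds a term of order $\Delta^{-2}\log(\log T/\log(1/\Delta))$. With an unknown gap, no guarantee polynomial in $\log T$ and $1/\Delta$ is possible.
- **The cause.** Independent players achieve $\Theta(\sqrt{KT})$ for every reward in our class. Under dependence, the separation already occurs with two homogeneous players and three arms whose means are known.

## 2 Problem Formulation

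There are $M\ge2$ players and $K>M$ arms. In round $t$, player $m$ pulls arm $s_m(t)$. As in Shi et al. (2021), we call $S(t)=(s_1(t),\dots,s_M(t))$ a matching even if it has collisions.

**Individual Outcomes.** The utility matrices $X(t)\in[0,1]^{K\times M}$ are i.i.d. over time with an arbitrary unknown joint law $\nu$. Player $m$ has outcome $O_m(t)=X_{s_m(t),m}(t)\,\eta_m(t)$, where $\eta_m(t)$ indicates that nobody else pulls her arm.

**System Rewards.** The system earns $V(O_1(t),\dots,O_M(t))$. The function $V:[0,1]^M\to[0,1]$ is nonconstant, nondecreasing in each coordinate, and $L$-Lipschitz in the sup norm.

For $E\subseteq[M]$, let $x^E$ equal $x$ on $E$ and zero elsewhere. Define
$$V_D(x)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}V(x^E),\qquad d=\max\{|D|:V_D\not\equiv0\}.$$
Möbius inversion gives $V=\sum_DV_D$, and $V_D$ depends only on the coordinates in $D$. The alternating sum annihilates any function that ignores a coordinate in $D$. Hence the **order** $d$ is the smallest integer such that $V$ is a sum of functions of at most $d$ coordinates.

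We call $V$ **additive** if $d=1$. After normalization, the sum and proportional fairness are additive. The minimum, maximum and product have order $M$. So does the sum of the $\ell<M$ largest outcomes, for which $V_{[M]}(1,\dots,1)$ is a nonzero multiple of $\binom{M-2}{\ell-1}$.

**Feedback Model.** Each player knows $K,M,T,V$ and her index. She observes only her own $O_m(t)$ and $\eta_m(t)$. Our lower bounds allow shared randomness, while our algorithms are deterministic. A centralized learner chooses all arms and sees all players' feedback.

**Regret Definition.** Let $V_\nu(S)$ be the expected reward of $S$, and set
$$\Delta_\nu(S)=\max_{S'}V_\nu(S')-V_\nu(S),\qquad R_\nu(T)=\mathbb E\sum_{t=1}^T\Delta_\nu(S(t)).$$
By monotonicity, some optimal matching is collision-free. Let $\Delta_{\min}(\nu)$ be the smallest positive gap of a collision-free matching, or $1$ if there is none. Write $R^{\rm cen}(T)$ and $R^{\rm dec}(T)$ for the infimum of $\sup_\nu R_\nu(T)$ over centralized and decentralized strategies.

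Unless stated otherwise, implicit constants depend only on $V$, and thus may depend on $M$ and $L$.

## 3 The PULSE Algorithm

### 3.1 Algorithm Structure and Key Ideas

PULSE (*Pulse-timed Uploads of Layered Samples for Exploration*) keeps BEACON's alternation of exploration and communication, and its doubling counters. Three things change.

1. Statistics are kept for groups of up to $d$ players.
2. A message is encoded in the time of a collision, so one collision carries $\Theta(\log T)$ bits.
3. Samples are sent at unequal precisions, so each costs $O(1)$ bits on average.

Every message is broadcast and ties are broken by a fixed rule. All players therefore compute the same decisions.

### 3.2 Batched Exploration

A **component** $e=(D,s_D)$ assigns distinct arms to a set $D$ of between $1$ and $d$ players. There are $n\le2^MK^d$ components. Write $e\subset S$ if $S$ extends $e$. Each matching contains at most $2^M$ components.

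The following rule makes $N$ decisions and has a scale parameter $\sigma$. Let $N_e$ count the earlier decisions containing $e$. While some $N_e$ is zero, choose a collision-free matching containing $e$. Afterwards, let $i_e$ be the largest power of two not exceeding $N_e$, and choose a collision-free maximizer of
$$\widehat V(S)+\sum_{e\subset S}\beta(i_e),\qquad \beta(i)=\sigma(N/n)^{1/4}i^{-3/4}.\tag{1}$$
Each decision containing $e=(D,s_D)$ supplies one estimate of the mean of $V_D$ under $s_D$. The quantity $\widehat V(S)$ is $V(0)$ plus the sum, over $e\subset S$, of the average of the first $i_e$ estimates. Tuning the bonus to $N/n$, as in MOSS (Audibert and Bubeck, 2009), avoids a logarithmic loss.

### 3.3 Efficient Implicit Communication

**Frames.** A frame lasts $w$ rounds, where $w\ge2$ is a power of two. Everybody plays an agreed collision-free *home* matching, except that the sender pulls the receiver's arm in exactly one round. The position of this *pulse* conveys $\log_2w$ bits. A broadcast uses one frame per receiver. This is pulse-position modulation, a classical way to signal when silence is free (Verdú, 1990).

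**Layered samples.** Suppose a collision-free matching has produced outcome vectors $Y_1,\dots,Y_b$. Let $y^{[j]}$ be the coordinatewise truncation of $y$ to $j$ binary digits, writing $1=0.111\ldots$ and $y^{[0]}=0$.

For each $j\le b$, every player broadcasts the $j$-th digit of her first $b_j=\lceil b2^{-j}\rceil$ outcomes. This takes at most $2b$ bits per player. For any function $f$, everybody can then compute
$$\widehat f=f(0)+\sum_{j=1}^b\frac1{b_j}\sum_{i=1}^{b_j}\Big(f(Y_i^{[j]})-f(Y_i^{[j-1]})\Big).\tag{2}$$
This is a multilevel Monte Carlo estimator (Giles, 2008).

> **Algorithm 1: PULSE**
>
> Let $b=\lceil\log_2T\rceil$, and let $w$ be the least power of two that is at least $\max\{2,(T\ln T/K^d)^{1/3}\}$.
>
> Set $F=M(M-1)\lceil2b/\log_2w\rceil$, $\;T_0=b+Fw$, $\;N=\lceil T/T_0\rceil$ and $\sigma=6\cdot2^ML/\sqrt b$.
>
> For $r=1,\dots,N$, stopping at time $T$:
> 1. Choose $S_r$ by the rule of Section 3.2 and play it for $b$ rounds.
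> 2. Broadcast the layered samples in $F$ frames with home matching $S_r$.
> 3. For each $(D,s_D)\subset S_r$, store estimate (2) with $f=V_D$.

## 4 Theoretical Analysis

**Theorem 1.** *Let $V$ have order $d$. For all $K>M$ and $T\ge K^{d+1}$,*
$$R^{\rm cen}(T)=\Theta\big(\sqrt{K^dT}\big),\qquad
R^{\rm dec}(T)=\begin{cases}\Theta\big(\sqrt{KT}\big),&d=1,\\[4pt]\Theta\Big(\big(K^dT^2/\ln T\big)^{1/3}\Big),&d\ge2.\end{cases}$$
*For $d\ge2$, PULSE attains the decentralized rate.*

To understand the rate, suppose one of about $K^d$ tuples of arms has a correlation $\rho$ that makes it optimal. Ignoring it costs order $\rho T$. We prove that finding it requires order $K^d/\rho^2$ bits, and that each unit of regret buys only $O(\log T)$ bits. Balancing $\rho T$ against $K^d/(\rho^2\log T)$ gives the theorem.

BEACON communicates for $O(\log T)$ rounds. For a non-additive reward, even a free channel must carry a constant number of bits per round.

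**Corollary 1.** *Fix $K$ and $A>0$, and let $d\ge2$. Allow every player to broadcast a possibly empty bit string after each round, at no cost. For large $T$, any strategy with $\sup_\nu R_\nu(T)\le A\sqrt T$ broadcasts $\Omega(T)$ bits in expectation on some instance. The constant depends on $V,K,A$.*

We next turn to gap-dependent regret.

**Theorem 2.** *Fix $K$ and let $d\ge2$. Let $\Delta$ be sufficiently small and known, and let $T\ge\Delta^{-4}$. Over instances with $\Delta_{\min}\ge\Delta$, the centralized minimax regret is $\Theta(\ln T/\Delta)$, and the decentralized minimax regret is*
$$\Theta\left(\frac{\ln T}{\Delta}+\frac1{\Delta^2}\ln\frac{\ln T}{\ln(1/\Delta)}\right).$$
*The constants and the threshold on $\Delta$ depend on $V$ and $K$.*

Thus the centralized order is eventually recovered, but only once $\ln T$ reaches order $\Delta^{-1}\ln(1/\Delta)$. Knowledge of the gap is also essential.

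**Corollary 2.** *Fix $K$ and $C>0$, and let $d\ge2$. No sequence of decentralized strategies, one for each horizon, satisfies $R_\nu(T)\le T^{o(1)}\Delta_{\min}(\nu)^{-C}$ uniformly in $\nu$.*

**Remarks.** Theorem 3 of Shi et al. (2021) gives a guarantee of this form for Lipschitz expected rewards, with multiple optimal matchings allowed. Corollary 2 shows that no algorithm can extend it to all joint distributions for any non-additive reward. Table 1 collects the minimax rates.

**Table 1: Minimax regret for a fixed reward function**

| Reference | Reward | Utilities | Centralized | Decentralized |
|---|---|---|---|---|
| Shi et al. (2021) | Sum | Arbitrary | $\Omega(\sqrt{KT})$ | $O(\sqrt{KT\log T})$ |
| Theorem 1 | Additive | Arbitrary | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT})$ |
| Theorem 1 | Order $d\ge2$ | Arbitrary | $\Theta(\sqrt{K^dT})$ | $\Theta((K^dT^2/\log T)^{1/3})$ |
| Theorem 3 | Any order | Independent players | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT})$ |

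## 5 Beyond Arbitrary Utilities

### 5.1 Independent Players

Nonlinearity alone causes no separation, even when the expected reward depends on entire marginal distributions.

**Theorem 3.** *Let $T\ge K$. Over instances in which the $M$ vectors $(X_{k,m})_{k\in[K]}$ are mutually independent, both minimax regrets are $\Theta(\sqrt{KT})$. If $V$ is additive, the decentralized upper bound holds for every $\nu$.*

### 5.2 Homogeneous Arms

The separation does not need heterogeneity or unknown means.

**Theorem 4.** *Let $M=2$, $K=3$, $V=\min$ and $T\ge27$. Restrict to instances in which, for each $k$, $X_{k,1}=X_{k,2}$ is Bernoulli with mean $1/2$. The decentralized minimax regret is $\Theta((T^2/\ln T)^{1/3})$, while the centralized one is $O(\sqrt T)$.*

## 6 Discussions

- **Two ingredients are needed.** The separation requires both a non-additive reward and dependence between players. Without either one, the marginals determine the value of every matching, and marginals are cheap to share.
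- **Timing matters.** Collisions carry $\Theta(\log T)$ bits each in PULSE. This accounts for the factor $(\log T)^{-1/3}$ in Theorem 1, and lengthening the frames over time gives the iterated logarithm in Theorem 2.

Several questions remain. Our constants can be exponential in $M$, and we have not optimized them. Theorem 1 does not cover $T<K^{d+1}$, and Theorem 2 does not track $K$. Unlike BEACON, our algorithms take $M$, $T$ and the player indices as given.

## 7 Related Works

**Decentralized MP-MAB.** For the sum reward, collision-based communication gives near-centralized regret in the homogeneous case (Boursier and Perchet, 2019; Wang et al., 2020) and in the heterogeneous case (Shi et al., 2021). Boursier and Perchet (2024) survey this literature. Up to logarithms, $\sqrt T$ regret for that reward is possible even without collision information, in both stochastic and adversarial models (Bubeck et al., 2021; Gan, 2026). Liu and Sellke (2022) prove gap-dependent separations when collisions are undetectable. Our lower bounds hold with full collision sensing.

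**Combinatorial MAB.** Chen et al. (2016) study centralized learning of distribution-dependent rewards with independent arms. Simchowitz et al. (2016) hide one dependent subset among independent ones for the maximum reward, and our hard instances use this planting idea. Chen et al. (2021) classify adversarial full-bandit regret by the degree of a link function. The centralized half of Theorem 1 is an analogue of these results and serves as our benchmark.

**Distributed Estimation.** The closest technical work is that of Hadar et al. (2019). They prove that two parties need $\Theta(\rho^{-2})$ bits to estimate the correlation of one i.i.d. source to accuracy $\rho$. Lemma 4(a) is a counterpart of their inequality, proved by a different method. Lemma 4(b) supplies what the bandit problem additionally needs: a bound on the *sum* of divergences over all planted tuples, in terms of entropy under the null instance, when every party samples privately and adaptively. Dagan and Shamir (2018) study correlation search when the parties hold different samples, whereas ours hold different coordinates. Gopalan et al. (2025) show that expectations under product distributions can be estimated with much less communication than by sampling, which parallels Theorem 3.

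## 8 Conclusion

For monotone Lipschitz rewards and arbitrary utility distributions, collision-sensing players match the centralized minimax regret exactly when the reward is additive. Every other reward requires them to learn dependence that none of them can observe alone, and the optimal regret becomes $\Theta((K^dT^2/\log T)^{1/3})$.

---

## Appendix A: Proof for Theorem 1, Upper Bounds

The case $d=1$ of Theorem 1 follows from Theorem 3, which is proved in Appendix E. We prove two lemmas valid for every order and then treat $d\ge2$.

### A.1 Exploration Regret

**Lemma 1.** *Let $v$ map collision-free matchings to $[0,1]$. Suppose there are random variables $\xi_{e,i}\ge0$, for $i=1,2,4,\dots$, with $\mathbb E\xi_{e,i}^4\le\sigma^4/i^2$. Suppose that whenever (1) is used,*
$$|\widehat V(S)-v(S)|\le\sum_{e\subset S}\xi_{e,i_e}\quad\text{for all collision-free }S.$$
*Then $\mathbb E\sum_{r\le N}(\max v-v(S_r))\le n+O(\sigma\sqrt{nN})$.*

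*Proof.* Initialization costs at most $n$, and we may assume $h:=N/n\ge1$. Put $\varepsilon=\sigma/\sqrt h$. All sums over $i$ range over powers of two. If $S^*$ maximizes $v$, rule (1) gives
$$v(S^*)-v(S_r)\le\sum_{e\subset S^*}(\xi_{e,i_e}-\beta(i_e))^++\sum_{e\subset S_r}(\xi_{e,i_e}+\beta(i_e)).$$

Since $(\xi-\beta)^+\le\min\{\xi^4/\beta^3,\xi\}$, each term of the first sum has expectation at most
$$\sum_{i\le h}\sigma h^{-3/4}i^{1/4}+\sum_{i>h}\sigma i^{-1/2}=O(\varepsilon).$$

For the second sum, at most $i$ decisions contain $e$ and have $i_e=i$. When $i>h$, use $\beta(i)\le\varepsilon$ and $\xi\le\varepsilon+\xi^4/\varepsilon^3$. The expected total over all decisions is at most
$$2^{M+1}N\varepsilon+n\sum_{i\le h}\sigma\big(\sqrt i+(hi)^{1/4}\big)+n\sum_{i>h}\frac{\sigma^4}{i\varepsilon^3}=O(N\varepsilon+n\sigma\sqrt h).$$
Both $N\varepsilon$ and $n\sigma\sqrt h$ equal $\sigma\sqrt{nN}$. ∎

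### A.2 Estimation Error

A centered variable $W$ is *$s$-sub-Gaussian* if $\mathbb E\exp(\lambda W)\le\exp(\lambda^2s^2/2)$ for all $\lambda$. This implies $\mathbb P(|W|>x)\le2\exp(-x^2/(2s^2))$ and $\mathbb EW^4\le16s^4$.

**Lemma 2.** *If $f$ is $L_f$-Lipschitz, estimator (2) has mean $\mathbb Ef(Y_1^{[b]})$, which is within $L_f2^{-b}$ of $\mathbb Ef(Y_1)$. After centering, it is $3L_f/\sqrt b$-sub-Gaussian.*

*Proof.* The expectations telescope. Level $j$ averages $b_j$ independent terms bounded in absolute value by $L_f2^{-j}$. By Hoeffding's lemma, its sub-Gaussian parameter is at most $L_f2^{-j/2}/\sqrt b$. By Hölder's inequality, these parameters add even under dependence. Finally, $\sum_{j\ge1}2^{-j/2}<3$. ∎

### A.3 Total Regret

The matching $S_r$ is chosen before its samples are drawn, and the estimate for $e=(D,s_D)$ uses only the coordinates in $D$. The successive estimates for $e$ are therefore i.i.d., once extended by fictitious samples after $e$ is last chosen.

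Let $\xi_{e,i}$ be the absolute deviation of the average of the first $i$ estimates from its mean. Let $v(S)=\mathbb EV(Y^{[b]})$, where $Y$ is the outcome vector of $S$. Since $V_D$ is $2^ML$-Lipschitz, Lemma 2 verifies the hypothesis of Lemma 1. It also gives $|v(S)-V_\nu(S)|\le L/T$.

Every round of batch $r$ plays $S_r$, except for $F$ pulses that cost at most $1$ each. Hence
$$R_\nu(T)\le T_0\big(n+O(\sigma\sqrt{nN})\big)+NF+2LNT_0/T.$$
The assumption $T\ge K^{d+1}$ gives $w\ge T^{1/(3d+3)}$. Thus $F=O(1)$, $T_0=\Theta(w)$ and $N=O(T/w)$, so
$$R_\nu(T)=O\Big(K^dw+\sqrt{K^dTw/\ln T}+T/w\Big).$$
The last two terms have order $(K^dT^2/\ln T)^{1/3}$. The ratio of the first term to this quantity is $O((K^d\ln^2T/T)^{1/3})=O(1)$.

A centralized learner uses (1) with $N=T$, the exact observations $V_D(O(t))$, and $\sigma=2^{M+1}$. Lemma 1 bounds its regret by $O(\sqrt{K^dT})$. ∎

## Appendix B: Proof for Theorem 1, Lower Bounds

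Throughout, $d\ge2$. Entropies and divergences use natural logarithms.

### B.1 Hard Instances

Relabel the players so that $V_{[d]}(x)\ne0$ for some $x$. Call players $1,\dots,d$ *active* and the rest *passive*. For $z\in\{\pm1\}^d$, define
$$\chi(z)=\prod_mz_m,\qquad g(z)=V\Big(x_1\tfrac{1+z_1}2,\dots,x_d\tfrac{1+z_d}2,0,\dots,0\Big).$$
For uniform $z$, write $\bar g=\mathbb Eg$ and
$$\mathbb E[g\chi]=2^{-d}V_{[d]}(x)=\varsigma\kappa,\qquad \kappa>0,\quad\varsigma\in\{\pm1\}.$$
The function $\partial_mg=(g|_{z_m=1}-g|_{z_m=-1})/2$ is nonnegative. Therefore $\mathbb E\partial_mg\ge|\mathbb E[\partial_mg\prod_{j\ne m}z_j]|=\kappa$, which gives
$$\mathbb E[g\mid z_m=-1]\le\bar g-\kappa.\tag{3}$$

Split $K-M+d$ of the arms as evenly as possible into sets $A_1,\dots,A_d$, with $|A_1|\ge2$. The product $\mathcal A=\prod_mA_m$ has size $\Theta(K^d)$ and at most $K^d$. For active $m$ and $k\in A_m$, set $X_{k,m}=x_m(1+U_{k,m})/2$, where $U_{k,m}$ is a sign. All other utilities are zero.

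Under $\nu_0$, the signs are independent and fair. For $\mathbf k\in\mathcal A$ and $0<\rho\le1/2$, their law under $\nu_{\mathbf k}$ has density
$$1+\varsigma\rho\prod_{m\le d}U_{k_m,m}$$
with respect to the uniform law.

Call a round **clean** if every active player $m$ pulls an arm in $A_m$ without collision. A clean round has expected reward $\bar g$, except that the tuple $\mathbf k$ earns $\bar g+\kappa\rho$ under $\nu_{\mathbf k}$.

In an unclean round, some active outcome is zero. Any $d-1$ signs are uniform under every instance, so (3) and monotonicity bound the expected reward by $\bar g-\kappa$. Consequently, $\Delta_{\min}(\nu_0)\ge\kappa$ and $\Delta_{\min}(\nu_{\mathbf k})=\kappa\rho$. If $p_t$ is the probability under $\nu_0$ that round $t$ is unclean, then
$$R_{\nu_0}(T)\ge\kappa\sum_tp_t.\tag{4}$$

Now fix all random seeds of the strategy. For active $m$, let $Z_m(t)=U_{s_m(t),m}(t)$ if $s_m(t)\in A_m$. Otherwise, let $Z_m(t)$ be a fresh fair sign. The entire play is a function of $Z=(Z_m(t))_{m\le d,\,t\le T}$. Its law $P_0$ under $\nu_0$ is uniform, and its law under $\nu_{\mathbf k}$ satisfies
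$$\frac{dP_{\mathbf k}}{dP_0}=\prod_{t=1}^T\big(1+\varsigma\rho I_{\mathbf k}(t)\chi(Z(t))\big),\qquad I_{\mathbf k}(t)=\prod_{m\le d}\mathbf 1\{s_m(t)=k_m\}.\tag{5}$$

### B.2 The Record of a Decentralized Strategy

For each active player, let $\tau_m(t)=s_m(t)$ if she collides or plays outside $A_m$. Otherwise, leave $\tau_m(t)$ blank. We call $\tau$ the **record** and write $H$ for its entropy under $P_0$.

**Lemma 3.** *The record has the following properties.*

- *(P1) Each level set of $\tau$ is a product $B_1\times\dots\times B_d$, with $B_m\subseteq\{\pm1\}^T$.*
- *(P2) On each level set, $s_m(t)$ depends only on $Z_m(<t)$, for every active $m$.*

*If $T\ge K^d$, then $H\le3\kappa^{-1}R_{\nu_0}(T)\ln T+2$.*

*Proof.* We first show by induction that $\tau(\le t)$ determines all collision indicators through round $t$. Passive players observe only zeros and collision indicators, so $\tau(<t)$ determines their arms in round $t$. An active player with a blank entry collides with nobody, and the arms of all other active players are recorded. This determines the collisions in round $t$.

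The history of active player $m$ before round $t$ is therefore a function of $\tau(<t)$ and $Z_m(<t)$. This proves (P2).

For (P1), take arrays $Z^{(1)},\dots,Z^{(d)}$ with the same record. We must show that the hybrid $(Z^{(1)}_1,\dots,Z^{(d)}_d)$ has that record too. Suppose it does before round $t$. Then each active player $m$ has the same history, and pulls the same arm, as under $Z^{(m)}$. The passive players' arms are common to all these runs.

A player $m$ whose entry is blank under $Z^{(m)}$ avoids all passive and recorded arms. She also avoids the other blank players, because the sets $A_m$ are disjoint. The hybrid thus has the same collisions and record in round $t$.

Finally, $\tau(t)$ is entirely blank with probability $1-p_t$, and it has at most $(K+1)^d$ values. Bounding binary entropy by cross-entropy against Bernoulli$(1/\lambda)$ gives
$$H(\tau(t))\le p_t\ln\big(\lambda(K+1)^d\big)+2/\lambda\qquad(\lambda\ge2).\tag{6}$$
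Take $\lambda=T$, use $(K+1)^d\le T^2$, sum over $t$, and apply (4). ∎

### B.3 The Information Inequality

The next lemma does not use the bandit model. Let $P_0$ be uniform on $(\{\pm1\}^T)^d$. Let the labels $s_m(t)$ be arbitrary functions of $Z(<t)$, and let $\tau$ be any statistic satisfying (P1) and (P2), with entropy $H$ under $P_0$. For a finite product $\mathcal A=\prod_mA_m$ of label sets, define $P_{\mathbf k}$ by (5). Set
$$\mathrm{KL}_{\mathbf k}=\mathrm{KL}\big(P_0^{\tau,Z_1}\,\big\|\,P_{\mathbf k}^{\tau,Z_1}\big),$$
where superscripts denote the law of $(\tau,Z_1)$. By symmetry, any other player can replace player 1.

**Lemma 4.** *Let $0<\rho\le2^{-d-1}$ and $\zeta=\exp(1-2^{-d}/\rho)$. Then*

*(a) $\mathrm{KL}_{\mathbf k}\le5\rho^2H$ for every $\mathbf k\in\mathcal A$;*

*(b) $\sum_{\mathbf k\in\mathcal A}\mathrm{KL}_{\mathbf k}\le15\rho^2H+3d|\mathcal A|\rho^2T^2\zeta$.*

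*Proof.* We construct a measure that agrees with $P_0$ on $(\tau,Z_1)$ and is close to $P_{\mathbf k}$. The construction couples one round at a time, in the spirit of Marton (1986).

**Step I: Coupling within a level set.** Fix a level set $B=\prod_mB_m$, and let $\mathbb E^B$ denote uniform expectation on it. Define
$$a_m(t)=\mathbb E^B[Z_m(t)\mid Z_m(<t)],\qquad \alpha_t=\sum_m\mathbb E^Ba_m(t)^2,\qquad \ell_B=\ln\frac1{P_0(B)}.$$
Let $\varphi(a)\ge a^2/2$ be the divergence of a sign with mean $a$ from a fair sign. The chain rule gives
$$\sum_{m,t}\mathbb E^B\varphi(a_m(t))=\ell_B,\qquad\text{so}\qquad\sum_t\alpha_t\le2\ell_B.\tag{7}$$
Also, $\sum_BP_0(B)\ell_B=H$.

Define $Q=Q^B_{\mathbf k}$ sequentially. Given the past, abbreviate $a_m=a_m(t)$ and $\delta=\varsigma\rho I_{\mathbf k}(t)$. Draw $Z(t)$ from
$$q=(1+\delta\omega)\pi,\qquad \pi(z)=\prod_m\frac{1+a_mz_m}2,\qquad \omega(z)=\prod_m(z_m-a_m).$$
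We have $|\delta\omega|\le1/2$, and each of the $d\ge2$ factors of $\omega$ is centered under $\pi$. Thus $q$ is a probability law with the same one-coordinate marginals as $\pi$. Under $Q$, each $Z_m$ is therefore uniform on $B_m$. In particular, $Q$ is supported on $B$.

The corresponding conditional law under $P_{\mathbf k}$ is $q'=2^{-d}(1+\delta\chi)$. Since $\mathbb E_\pi\omega^2=\mathbb E_\pi[\omega\chi]=\prod_m(1-a_m^2)$,
$$\mathbb E_\pi(\omega-\chi)^2=1-\prod_m(1-a_m^2)\le\sum_ma_m^2.$$
Using $u\ln(u/v)\le(u-v)+(u-v)^2/v$ and $1+\delta\chi\ge1/2$, we obtain
$$\begin{aligned}
\mathrm{KL}(q\|q')&=\sum_m\varphi(a_m)+\mathbb E_\pi\Big[(1+\delta\omega)\ln\frac{1+\delta\omega}{1+\delta\chi}\Big]\\
&\le\sum_m\varphi(a_m)-\delta\prod_ma_m+2\delta^2\sum_ma_m^2.
\end{aligned}\tag{8}$$

**Step II: Cancelling the first-order term.** The mixture $\sum_BP_0(B)Q^B_{\mathbf k}$ gives $(\tau,Z_1)$ the same law as $P_0$. Its parts have disjoint supports, so data processing yields
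$$\mathrm{KL}_{\mathbf k}\le\sum_BP_0(B)\big(\mathrm{KL}(Q^B_{\mathbf k}\|P_{\mathbf k})-\ell_B\big).$$
Apply the chain rule and (8). By (7), the $\varphi$ terms cancel $\ell_B$.

Put $F_m^{t,j}=\mathbf 1\{s_m(t)=j\}a_m(t)$. On $B$, this is a function of $Z_m$. Since the players' arrays are independent under $\mathbb E^B$,
$$\sum_BP_0(B)\,\mathbb E^B\prod_mF_m^{t,k_m}=\mathbb E_0\big[I_{\mathbf k}(t)\chi(Z(t))\big]=0.$$
The last equality holds because $I_{\mathbf k}(t)$ depends only on $Z(<t)$. Subtracting this zero term gives
$$\mathrm{KL}_{\mathbf k}\le\sum_BP_0(B)\sum_t\big(\rho\,\Gamma_{\mathbf k,t}+2\rho^2\,\Psi_{\mathbf k,t}\big),\tag{9}$$
where
$$\Gamma_{\mathbf k,t}=\Big|\mathbb E_Q\prod_mF_m^{t,k_m}-\mathbb E^B\prod_mF_m^{t,k_m}\Big|,\qquad \Psi_{\mathbf k,t}=\sum_m\mathbb E_Q\big[I_{\mathbf k}(t)a_m(t)^2\big].$$

**Step III: Proving (a).** Define
$$c_m^{t,j}(u)=\mathbb E^B\big[F_m^{t,j}\,(Z_m(u)-a_m(u))\mid Z_m(<u)\big].$$
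We have $|c_m^{t,j}(u)|\le1$. By Cauchy–Schwarz, its square is at most the conditional variance of the $u$-th increment of the martingale $\mathbb E^B[F_m^{t,j}\mid Z_m(\le u)]$. Orthogonality of the increments gives
$$\sum_{j\in A_m}\sum_u\mathbb E^Bc_m^{t,j}(u)^2\le\sum_{j\in A_m}\mathbb E^B(F_m^{t,j})^2\le\mathbb E^Ba_m(t)^2.\tag{10}$$

Consider the product over $m$ of these martingales, with $j=k_m$. By the formula for $q$, its conditional drift under $Q$ in round $u$ is exactly $\varsigma\rho I_{\mathbf k}(u)\prod_mc_m^{t,k_m}(u)$. Hence
$$\Gamma_{\mathbf k,t}\le\rho\sum_u\mathbb E_Q\prod_m\Big(\mathbf 1\{s_m(u)=k_m\}\,|c_m^{t,k_m}(u)|\Big).\tag{11}$$
The product is at most $\frac12\big(c_1^{t,k_1}(u)^2+c_2^{t,k_2}(u)^2\big)$. As $Q$ preserves each player's marginal, (10) gives $\Gamma_{\mathbf k,t}\le\rho\alpha_t/2$. For the same reason, $\Psi_{\mathbf k,t}\le\alpha_t$. Now (7) and (9) prove (a).

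**Step IV: Comparing $Q$ with the product measure.** We claim that, for functions $G_m(Z_m)\in[0,1]$,
$$\mathbb E_Q\prod_mG_m\le3\prod_m\mathbb E^BG_m+\zeta.\tag{12}$$
We prove a one-round hypercontractive inequality and iterate it. Set $\theta=2^d\rho\le1/2$ and $p=1/(1-\theta)$.

Take $f_m(z_m)\ge0$ with $\mathbb E_\pi f_m=1$, and put $v_m=\mathbb E_\pi|f_m-1|\le2$. Since $\mathbb E_\pi[f_m\cdot(z_m-a_m)]=\mathbb E_\pi[(f_m-1)z_m]$,
$$\mathbb E_q\prod_mf_m\le1+\rho\prod_mv_m\le\exp\big(\theta(v_1^2+v_2^2)/2\big).$$
Jensen's inequality under the law $f_m\pi$, followed by Pinsker's inequality, gives
$$\ln\|f_m\|_{L^p(\pi)}\ge\theta\,\mathbb E_\pi[f_m\ln f_m]\ge\theta v_m^2/2.$$
Thus $\mathbb E_q\prod_mf_m\le\prod_m\|f_m\|_{L^p(\pi)}$. By homogeneity, this holds for all nonnegative $f_m$.

It follows that $\prod_m\mathbb E^B[G_m^p\mid Z_m(\le u)]^{1/p}$ is a supermartingale in $u$ under $Q$. Therefore $\mathbb E_Q\prod_mG_m\le y^{1-\theta}$, where $y=\prod_m\mathbb E^BG_m$. If $y\ge\exp(-1/\theta)$, this is at most $3y$. Otherwise it is at most $\zeta$. This proves (12).

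**Step V: Proving (b).** Apply (12) to each term of $\Psi_{\mathbf k,t}$. Since $\sum_{\mathbf k}I_{\mathbf k}(t)\le1$,
$$\sum_{\mathbf k}\Psi_{\mathbf k,t}\le3\alpha_t+d|\mathcal A|\zeta.$$
Next apply (12) in (11). The sum over $\mathbf k$ factorizes, giving
$$\sum_{\mathbf k}\Gamma_{\mathbf k,t}\le3\rho\sum_u\prod_m\gamma_m(u)+\rho T|\mathcal A|\zeta,$$
where
$$\gamma_m(u)=\mathbb E^B\sum_{j\in A_m}\mathbf 1\{s_m(u)=j\}\,|c_m^{t,j}(u)|.$$
At most one indicator in this sum is nonzero. Hence $\gamma_m(u)\le1$ and $\gamma_m(u)^2\le\sum_j\mathbb E^Bc_m^{t,j}(u)^2$. By (10),
$$\sum_u\prod_m\gamma_m(u)\le\frac12\sum_u\big(\gamma_1(u)^2+\gamma_2(u)^2\big)\le\frac{\alpha_t}2.$$
Substituting into (9) and using (7) gives
$$\sum_{\mathbf k}\mathrm{KL}_{\mathbf k}\le15\rho^2H+(T^2+2dT)|\mathcal A|\rho^2\zeta,$$
which proves (b). ∎

### B.4 From Information to Regret

Let $\mathcal E_j$ be the event that player 1 pulls arm $j$ in more than $T/2$ rounds. These events are disjoint, and they are determined by $(\tau,Z_1)$. Since $|A_1|\ge2$, the average of $P_0(\mathcal E_{k_1})$ over $\mathbf k$ is at most $1/2$.

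Under $\nu_{\mathbf k}$, each round with $s_1(t)\ne k_1$ costs at least $\kappa\rho$. Pinsker's and Jensen's inequalities therefore give
$$\frac1{|\mathcal A|}\sum_{\mathbf k}R_{\nu_{\mathbf k}}(T)\ge\frac{\kappa\rho T}2\left(\frac12-\sqrt{\frac1{2|\mathcal A|}\sum_{\mathbf k}\mathrm{KL}_{\mathbf k}}\right).\tag{13}$$

For a randomized strategy, let $\bar H$ be the average of $H$ over the seeds. The entropy bound of Lemma 3 also holds for $\bar H$.

**Lemma 5.** *Let $T\ge K^d$ and $\rho\le2^{-d-2}/\ln T$. If $\bar H\le|\mathcal A|/(240\rho^2)$, then $R_{\nu_{\mathbf k}}(T)\ge\kappa\rho T/8$ for some $\mathbf k$.*

*Proof.* Here $T\ge9$ and $\zeta\le3T^{-4}$, so $3d\rho^2T^2\zeta\le1/16$. Insert Lemma 4(b) in (13) and average over the seeds. By concavity, the average square root is at most $\sqrt{1/32+1/32}=1/4$. ∎

**Decentralized lower bound.** Take $\rho=c(|\mathcal A|/(T\ln T))^{1/3}$ for a small constant $c>0$. Because $|\mathcal A|\le T^{d/(d+1)}$, the condition on $\rho$ in Lemma 5 holds. If $R_{\nu_0}(T)\le\kappa\rho T$, then
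$$\bar H\le3\rho T\ln T+2\le(3c^3+2c^2)\,|\mathcal A|/\rho^2,$$
so Lemma 5 applies when $c$ is small. In either case, some instance has regret at least
$$\kappa\rho T/8=\Omega\big((K^dT^2/\ln T)^{1/3}\big).$$

**Centralized lower bound.** Formula (5) also holds for a deterministic centralized strategy, and so does (13) with $\mathrm{KL}(P_0\|P_{\mathbf k})$ in place of $\mathrm{KL}_{\mathbf k}$. The chain rule gives
$$\mathrm{KL}(P_0\|P_{\mathbf k})=\frac12\ln\frac1{1-\rho^2}\;\mathbb E_0\sum_tI_{\mathbf k}(t)\le\rho^2\,\mathbb E_0\sum_tI_{\mathbf k}(t).\tag{14}$$
These divergences sum to at most $\rho^2T$. With $\rho=\sqrt{|\mathcal A|/(8T)}$, the average regret is at least $\kappa\rho T/8=\Omega(\sqrt{K^dT})$. Averaging over seeds covers randomized strategies. ∎

## Appendix C: Proof for Theorem 2

Constants in this appendix may depend on $K$. Write $y=\ln T/\ln(1/\Delta)\ge4$.

### C.1 Upper Bounds

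For a fixed number of arms with rewards in $[0,1]$ and positive gaps at least $\Delta$, UCB has regret $O(\ln T/\Delta)$ (Lattimore and Szepesvári, 2020, Chapter 7). Treating each collision-free matching as an arm gives the centralized bound.

**Step I: One stage.** The decentralized algorithm runs in stages. A stage has a frame length $w$, an accuracy $\varepsilon\in[1/w,1/2]$ and a home matching. It starts with all collision-free matchings as candidates. It then runs phases $\alpha=1/2,1/4,\dots$, ending with the first $\alpha\le\varepsilon/4$.

In phase $\alpha$, each candidate is played $\lceil C\alpha^{-2}\ln w\rceil$ times. Its layered samples are broadcast, and its value is estimated by (2) with $f=V$. Candidates more than $2\alpha$ below the best estimate are deleted. The stage outputs a surviving candidate.

There are $O(\log w)$ estimates in a stage. By Lemma 2, for large $C$, with probability at least $1-w^{-8}$ each is within its phase's $\alpha$ of the true value. Call the stage *successful* in that case.

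In a successful stage, an optimal matching survives, and the survivors of phase $\alpha$ have gap at most $4\alpha$. The output thus has gap at most $\varepsilon$, and sampling costs $O(\ln w/\varepsilon)$. Every stage, successful or not, uses $O(\varepsilon^{-2})$ frames and lasts between $w$ and $O(w^3)$ rounds.

**Step II: The schedule.** Set $w_0=2$ and
$$w_{j+1}=\begin{cases}2w_j,&w_j<2/\Delta,\\ w_j^2,&\text{otherwise,}\end{cases}\qquad\varepsilon_j=\max\{1/w_j,\Delta/2\}.$$
Stage $0$ uses an arbitrary home matching and costs $O(1)$. Stage $j\ge1$ uses the output of stage $j-1$.

The event that stage $j-1$ or $j$ fails contributes $O(w_{j-1}^{-8}w_j^3)=O(w_{j-1}^{-2})$ to the expected cost of stage $j$. These contributions sum to $O(1)$. If both succeed, stage $j$ costs
$$O\Big(\frac{\ln w_j}{\varepsilon_j}+\frac{1+w_j\,\Delta_\nu(\text{home})}{\varepsilon_j^2}\Big).$$

If $w_{j-1}<2/\Delta$, the home gap is at most $2/w_j$. The cost is then $O(w_j^2)$, and these stages total $O(\Delta^{-2})$.

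Otherwise the home gap is at most $\Delta/2$, and hence zero. The cost is $O(\ln w_j/\Delta+\Delta^{-2})$. Such a stage starts only if $w_{j-1}\le T$, and $\ln w_j$ doubles each time. There are $O(\ln y)$ such stages, with total cost $O(\ln T/\Delta+\Delta^{-2}\ln y)$.

### C.2 Lower Bounds

**Step I: Two instances.** Use the construction of Appendix B.1 with $A_1=\{1,2\}$ and $A_m=\{m+1\}$ for $2\le m\le d$. On arm 2, lower player 1's amplitude $x_1$ until the resulting function $g'$ has mean $\bar g-\Delta$. This is possible for $\Delta\le\kappa/2$, by continuity and (3).

Since $g'\le g$, we have $|\mathbb E[(g-g')\chi]|\le\Delta$. Hence $\mathbb E[g'\chi]=\varsigma\kappa'$ with $\kappa/2\le\kappa'\le3\kappa/2$. Take $\mathbf k=(2,3,\dots,d+1)$ and $\rho=2\Delta/\kappa'$.

A clean round with player 1 on arm 1 earns $\bar g$. With player 1 on arm 2, it earns $\bar g-\Delta$ under $\nu_0$ and $\bar g+\Delta$ under $\nu_{\mathbf k}$. Unclean rounds still earn at most $\bar g-\kappa$. Both instances have $\Delta_{\min}=\Delta$, and (4)–(6), (14), (P1) and (P2) remain valid.

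It suffices to bound $r=R_{\nu_0}(T)+R_{\nu_{\mathbf k}}(T)$ for deterministic strategies. Let $\mathcal E$ be the event that player 1 pulls arm 2 in more than half of the first $t$ rounds. Then
$$P_0(\mathcal E)+P_{\mathbf k}(\mathcal E^c)\le\frac{2r}{\Delta t}.$$
The Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$. For any statistic determining $\mathcal E$, the divergence between its two laws therefore satisfies
$$\mathrm{KL}\ge\ln\frac{\Delta t}{4r}.\tag{15}$$

**Step II: The sampling term.** By (14), $\mathrm{KL}(P_0\|P_{\mathbf k})\le\rho^2r/\Delta$. If $r\le\sqrt T$, then (15) at $t=T$ gives $\rho^2r/\Delta\ge\ln(T^{1/4}/4)$. Otherwise, $r>T^{1/4}/\Delta$. In both cases,
$$r=\Omega(\ln T/\Delta).$$
This argument also applies to centralized strategies.

**Step III: The communication term.** Suppose first that $r>\Delta^{-5/2}$. Separating the cases $\ln y\le\Delta^{-1/2}$ and $\ln y>\Delta^{-1/2}$ gives
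$$\Delta^{-2}\ln y\le\Delta^{-5/2}+\Delta^{-1}(\ln y)^3\le r+2\ln T/\Delta=O(r).$$

Now suppose $r\le\Delta^{-5/2}$, and put $t_0=\lceil\Delta^{-4}\rceil$. For $t_0\le t\le T$ and small $\Delta$, the right side of (15) is at least $\ln(t^{1/8}/4)\ge(\ln t)/16$. Lemma 4(a), applied to the first $t$ rounds, gives
$$H(\tau(\le t))=\Omega(\Delta^{-2}\ln t).$$
Let $W(t)=\sum_{u\le t}p_u\ln(u+1)$. Using $\lambda=(u+1)^2$ for round $u$ in (6) gives $H(\tau(\le t))=O(W(t)+1)$. Thus $W(t)\ge c\Delta^{-2}\ln(t+1)$ on this range, for a constant $c>0$. By (4) and summation by parts,
$$\begin{aligned}
\frac r\kappa\ge\sum_{t\le T}p_t&=\frac{W(T)}{\ln(T+1)}+\sum_{t<T}W(t)\Big(\frac1{\ln(t+1)}-\frac1{\ln(t+2)}\Big)\\
&\ge\frac c{\Delta^2}\Big(1+\frac12\ln\frac{\ln(T+1)}{\ln(t_0+1)}\Big)=\Omega(\Delta^{-2}\ln y).
\end{aligned}$$
Here we used $1-1/z\ge\frac12\ln z$ for $z\in[1,2]$, and $\ln(t_0+1)\le5\ln(1/\Delta)$. ∎

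## Appendix D: Proofs for Corollaries 1 and 2

Both proofs use the instances of Appendix B.1.

*Corollary 1.* Append the broadcasts to the record. Each active player's history is still determined by the record and her own signs, and each passive player's history by the record alone. In the hybrid argument, equal histories produce equal broadcasts. Thus (P1), (P2) and Lemma 5 remain valid.

A random bit string with mean length $\lambda$ has entropy at most
$$\psi(\lambda)=\lambda\ln2+(1+\lambda)\ln(1+\lambda)-\lambda\ln\lambda,$$
because the geometric law maximizes the entropy of its length. The function $\psi$ is concave and tends to $0$ as $\lambda\to0$. If $\Lambda$ bits are broadcast in expectation under $\nu_0$, then
$$\bar H\le O(\sqrt T\ln T)+MT\,\psi\big(\Lambda/(MT)\big).$$
Take $\rho=9A/(\kappa\sqrt T)$. The conclusion of Lemma 5 would contradict the regret guarantee, so $\bar H>|\mathcal A|/(240\rho^2)=\Omega(T)$. Hence $\Lambda=\Omega(T)$. ∎

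*Corollary 2.* Suppose such strategies exist. Since $\Delta_{\min}(\nu_0)\ge\kappa$, Lemma 3 gives $\bar H\le T^{o(1)}$. Take $\rho=T^{-1/(C+2)}$. For large $T$, Lemma 5 gives an instance with $\Delta_{\min}=\kappa\rho$ and regret $\Omega(T^{(C+1)/(C+2)})$. The assumed guarantee on that instance is $T^{C/(C+2)+o(1)}$, a contradiction. ∎

## Appendix E: Proof for Theorem 3

**Upper bound.** Let $\Phi_{k,m}$ be the distribution function of $X_{k,m}$. Under either hypothesis, every collision-free $S$ satisfies
$$V_\nu(S)=\int V\,d\Phi_{s_1,1}\cdots d\Phi_{s_M,M}.\tag{16}$$
Use rule (1) with the $n=MK$ single-player components, $N=T$ decisions of one round each, and $\sigma=3L$. The estimate $\widehat V$ is now built as follows.

When the count of $(k,m)$ reaches a power of two $i$, let $\widehat\Phi$ be its empirical distribution function, and put $J=\lceil\sqrt i\rceil$. Player $m$ broadcasts the integers $\lfloor J\widehat\Phi(j/J)\rfloor$ for $0\le j<J$. They form a nondecreasing sequence in $\{0,\dots,J\}$, so $2J$ bits suffice. She uses frames of length $2$. All players know the counts, and hence the schedule.

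Let $\widetilde\Phi$ equal $\lfloor J\widehat\Phi(j/J)\rfloor/J$ on $[j/J,(j+1)/J)$, with $\widetilde\Phi(1)=1$. By monotonicity, $\int_0^1|\widetilde\Phi-\widehat\Phi|\le2/J$. For each $x$, the error $\widehat\Phi(x)-\Phi_{k,m}(x)$ is $1/(2\sqrt i)$-sub-Gaussian. Minkowski's inequality now shows that
$$\xi_{(k,m),i}:=L\int_0^1|\widetilde\Phi-\Phi_{k,m}|$$
has $L^4$ norm at most $3L/\sqrt i$.

Define $\widehat V(S)$ by substituting the latest functions $\widetilde\Phi$ in (16). Coupling each coordinate by quantiles gives $|\widehat V(S)-V_\nu(S)|\le\sum_{e\subset S}\xi_{e,i_e}$. Lemma 1 bounds the exploration regret by $O(\sqrt{KT})$. Communication takes $O(\sum_e\sqrt{N_e})=O(\sqrt{KT})$ rounds, since $\sum_eN_e\le MT$.

**Lower bound.** As $V$ is nonconstant and monotone, there are a point $x$ and a player $m$ such that setting $x_m$ to zero lowers $V(x)$ by some $\gamma>0$. Give every other player $j$ the constant utility $x_j$ on all arms. Give player $m$ the utilities of a $K$-armed Bernoulli bandit, multiplied by $x_m$.

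The players are independent. Any centralized strategy induces a strategy for the Bernoulli bandit, and by monotonicity its regret is at least $\gamma$ times the induced regret. For $T\ge K\ge2$, the minimax regret of Bernoulli bandits is $\Omega(\sqrt{KT})$ (Lattimore and Szepesvári, 2020, Chapter 15). ∎

## Appendix F: Proof for Theorem 4

The upper bounds follow from Theorem 1. For the lower bound, let $U,U'$ be fair signs with $\mathbb E[UU']=\varsigma\rho$, where $\varsigma\in\{0,+1,-1\}$. Give the three arms the utilities
$$\frac{1+U}2,\qquad\frac{1-U}2,\qquad\frac{1+U'}2.$$
The pairs $\{1,3\}$ and $\{2,3\}$ earn $(1+\varsigma\rho)/4$ and $(1-\varsigma\rho)/4$. Every other choice earns zero. Write $R_0,R_+,R_-$ for the three regrets.

**Step I: The record.** Put $J_m(t)=\mathbf 1\{s_m(t)=3\}$, and call a round clean if $J_1(t)\ne J_2(t)$. Feedback in an unclean round does not involve $U'$. It can therefore be generated, under all three instances, from an independent fair sign drawn in advance. Fix these signs together with the seeds.

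In a clean round, let $Z_m(t)$ be the sign, $U$ or $U'$, that player $m$ observes. In other rounds, let it be a fresh fair sign. Record $J_1(t)$ and $J_2(t)$ in every round, and record both arms in unclean rounds.

Each player's history is a function of the record and her own signs, so the hybrid argument of Lemma 3 gives (P1). Give both players the label $\mathbf 1\{\text{round }t\text{ is clean}\}$. This label is a function of $Z(<t)$ and is constant on level sets, so (P2) holds. The laws for $\varsigma=\pm1$ have the form (5) with $\mathbf k=(1,1)$.

**Step II: Its entropy.** Under $P_0$, the bits $J_1(t)$ and $J_2(t)$ are independent given the earlier record. The conditional probability that they agree is therefore at least the probability that either given bit takes its less likely value. Agreement is an unclean round and costs $1/4$. The cross-entropy bound used for (6), with $\lambda=T$, now gives
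$$H\le4R_0(2\ln T+\ln4)+4.$$

**Step III: Testing.** Let $N_{m,k}$ count the clean rounds in which player $m$ pulls arm $k\in\{1,2\}$. Then
$$R_+\ge\frac\rho2\Big(T-\sum_m\mathbb E_+N_{m,1}\Big),\qquad R_-\ge\frac\rho2\Big(T-\sum_m\mathbb E_-N_{m,2}\Big).$$
The four counts sum to at most $T$, and $N_{m,k}$ is a function of $(\tau,Z_m)$. Apply Lemma 4(a) and Pinsker's inequality to each count, then average over the seeds. This gives
$$R_++R_-\ge\frac{\rho T}2\Big(1-4\sqrt{5\rho^2\bar H/2}\Big).$$
Take $\rho=c(T\ln T)^{-1/3}$ with $c$ small. If $R_0\le\rho T$, then $\rho^2\bar H=O(c^2)$, and so $R_++R_-\ge\rho T/4$. In either case, one of the three instances has regret $\Omega((T^2/\ln T)^{1/3})$. ∎
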